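# PAC-Bayesian Analysis of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a PAC-Bayesian theorem for finite-horizon Markov decision processes with unknown transitions and rewards. It applies to any policy computed backwards in time from $n$ samples per stage, and it has the form of the bound for supervised learning from $n-1$ examples. Its complexity term is the information that the policy uses along a trajectory. The number of states, the number of actions and the horizon do not appear. This establishes a precise form of the conjecture of Tishby and Polani that regularization by information yields generalization guarantees in reinforcement learning. For returns in $[0,1]$, the regularized empirical policy is in expectation within $\sqrt{I/(2(n-1))}$ of every policy that uses $I$ nats. Unregularized dynamic programming with $K$ actions and $H$ stages is within $\sqrt{H\ln K/(2(n-1))}$ of optimal on any state space. Both rates and their leading constant are optimal. We also determine the best horizon-independent regret rate in a model with limited feedback.

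## 1 Introduction

A PAC-Bayesian bound controls the generalization error of a randomized predictor by its divergence from a prior (McAllester, 1998; Seeger, 2002; Catoni, 2007). Seldin et al. (2011a) extended such bounds to martingales and multiarmed bandits, as a first step towards reinforcement learning. One of their motivations was a proposal of Tishby and Polani (2010) to penalize a policy by the information that its actions carry about the states. The penalty fits into the Bellman equations, and Tishby and Polani conjectured that a PAC-Bayesian argument would justify it.

Two special cases of the conjecture are known. Seldin et al. (2011b) treated contextual bandits, where actions do not affect the state. Rubin et al. (2012), the work closest to ours, treated processes whose transitions are known and whose rewards are estimated. There the trajectories can serve as hypotheses and the supervised theorem applies. Fard and Pineau (2010) allowed unknown transitions, but placed the prior on models or value functions. Regularization by divergence from a reference policy has since become common (Fox et al., 2016; Kozuno et al., 2022; Tiapkin et al., 2023; Zhao et al., 2025). For unknown stochastic transitions, the guarantees we know of grow with the horizon and with the size of the state space or of a function class.

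Unknown transitions cause two difficulties. The first is that the usual form of a PAC-Bayesian theorem, valid for all posteriors simultaneously, is false. A policy can act well at exactly those states that happen to occur in the sample, and this costs it one bit. The second is that a separate bound for each stage incurs a separate error, so the total grows with the horizon even when the policy uses little information.

We avoid the first difficulty by restricting the order in which the sample is read. A decision may depend on the data of its own stage and of later stages, as it does in dynamic programming. We resolve the second with a supermartingale that runs from the last stage to the first. It compares the empirical value of the policy with an exponential moment of its true return. Hölder's inequality carries this comparison across a transition with no loss, provided that $n$ samples are counted as $n-1$.

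The result also improves what is known about unregularized planning, whose sample complexity was determined up to logarithmic factors by Azar et al. (2013), Agarwal et al. (2020) and Li et al. (2024). In the finite-horizon case we remove the dependence on the number of states and obtain the exact leading constant. The best *closed-loop* policy can be learned with the guarantee that Hoeffding's inequality and a union bound give for the best *open-loop* action sequence, at the price of one sample.

Section 2 states the results and compares them with earlier ones. Section 3 proves the main lemma and shows that its assumptions are needed. Sections 4 and 5 derive the PAC-Bayesian bound and the guarantees for regularization. Section 6 proves the lower bounds and the regret bound, and Section 7 discusses what remains open.

## 2 Main Results

The process has $H$ stages, a set $\mathcal A$ of $K$ actions, an arbitrary measurable state space $\mathcal S$ and a fixed initial state $s_1$. At stage $h$ the agent chooses $a_h$ and a noise variable $\xi_h\sim\nu_h$ is drawn independently of the past. The agent receives $r_h(s_h,a_h,\xi_h)$ and moves to $s_{h+1}=f_h(s_h,a_h,\xi_h)$. The measurable maps $r_h,f_h$ are known and the distributions $\nu_h$ are unknown.

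For each stage the learner has a sample $D_h=(\xi_h^1,\dots,\xi_h^n)$ from $\nu_h$. All draws are independent. Throughout, $n\ge2$ and
$$m=n-1 .$$

This covers every finite Markov decision process with unknown transitions and rewards. Let $\xi_h$ be a table with a reward and a next state for each pair $(s,a)$, and let $r_h,f_h$ read the table. The sample then consists of $n$ draws for each stage, state and action. The model also covers problems such as inventory control, where $\xi_h$ is a demand and the same $n$ observations serve all states.

A policy $\rho$ assigns a distribution $\rho_h(\cdot|s)$ on $\mathcal A$ to each stage and state. The *empirical process* is obtained by replacing each $\nu_h$ with the empirical distribution of $D_h$. We write $\mathbb E^\rho$ and $\hat{\mathbb E}^\rho$ for expectations over a fresh trajectory of the true and the empirical process, with the sample held fixed. We write $\mathbb E$ for expectation over the sample. With $G=\sum_h r_h$ the return, let
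$$R(\rho)=\mathbb E^\rho G,\qquad \hat R(\rho)=\hat{\mathbb E}^\rho G .$$

A *prior* is a policy $\mu$ that does not depend on the sample. The *information* used by $\rho$ is
$$I(\rho\|\mu)=\mathbb E^\rho\sum_{h=1}^H KL\big(\rho_h(\cdot|s_h)\,\|\,\mu_h(\cdot|s_h)\big),$$
and $\hat I(\rho\|\mu)$ is the same quantity under $\hat{\mathbb E}^\rho$. Whenever these appear, $\rho$ uses only actions to which $\mu$ gives positive probability. Both $\hat R$ and $\hat I$ can be computed from the sample.

We call a data-dependent policy $\rho$ **backward** if, for every $h$, the distribution $\rho_h(\cdot|s)$ is a measurable function of $s$ and $D_h,\dots,D_H$ only. All our upper bounds come from the following lemma.

**Lemma 1.** *Let the rewards be bounded real numbers. For every prior $\mu$, every backward policy $\rho$ and every $\lambda\in\mathbb R$,*
$$\mathbb E\exp\Big\{\lambda\hat R(\rho)-\hat I(\rho\|\mu)-m\ln\mathbb E^\rho e^{\lambda G/m}\Big\}\le1. \tag{1}$$

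In the remaining results the rewards are nonnegative, and from any state at any stage they sum to at most $1$, whatever the actions and the noise. We write $kl(p\|q)$ for the divergence between Bernoulli distributions, and $\delta\in(0,1)$.

### 2.1 PAC-Bayesian Bound for Backward Policies

**Theorem 2.** *Let $\mu$ be a prior and $\rho$ a backward policy. Then*
$$kl\big(\mathbb E\hat R(\rho)\,\|\,\mathbb ER(\rho)\big)\le\frac{\mathbb E\hat I(\rho\|\mu)}{m}. \tag{2}$$
*With probability at least $1-\delta$, some $x\in[0,1]$ with $|x-\hat R(\rho)|\le1/m$ satisfies*
$$kl\big(x\,\|\,R(\rho)\big)\le\frac{\hat I(\rho\|\mu)+\ln(\sqrt m/\delta)}{m}. \tag{3}$$
*For each fixed $\lambda>0$, with probability at least $1-\delta$,*
$$R(\rho)\ge\hat R(\rho)-\frac{\hat I(\rho\|\mu)+\ln(1/\delta)}{\lambda}-\frac{\lambda}{8m}. \tag{4}$$

Our first application is ordinary dynamic programming. Suppose that only the action sequences in a set $\mathcal B\subseteq\mathcal A^H$ of size $M$ are allowed, and that the state records the past actions. The unrestricted case is $M=K^H$, where no record is needed. Let $R^*$ be the optimal value.

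**Corollary 3.** *Let $\rho$ be the deterministic policy obtained by backward induction in the empirical process, with a fixed rule for ties. Then*
$$kl\big(R^*\,\|\,\mathbb ER(\rho)\big)\le\frac{\ln M}{m},\qquad\text{and so}\qquad R^*-\mathbb ER(\rho)\le\sqrt{\frac{\ln M}{2m}}. \tag{5}$$
*With probability at least $1-\delta$ we have $R^*-R(\rho)\le\sqrt{2\ln(2M/\delta)/m}$.*

The number $M$ counts action sequences, while the number of policies may be infinite. For optimal stopping $M=H+1$, in any dimension and with no regularity of the dynamics. If at most $k$ of $H$ offers may be accepted, then $\ln M\le k\ln(eH/k)$.

### 2.2 Regularization by Information

The right-hand side of (4) is maximized by the regularized Bellman recursion (Todorov, 2006; Tishby and Polani, 2010; Rubin et al., 2012), run on the empirical process. Starting from $\hat F_{H+1}=0$, let
$$
\begin{aligned}
\hat Q_h(s,a)&=\frac1n\sum_{i=1}^n\Big[r_h(s,a,\xi_h^i)+\hat F_{h+1}\big(f_h(s,a,\xi_h^i)\big)\Big],\\
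\hat F_h(s)&=\frac1\lambda\ln\sum_a\mu_h(a|s)e^{\lambda\hat Q_h(s,a)},\qquad
\rho^{\mu,\lambda}_h(a|s)\propto\mu_h(a|s)e^{\lambda\hat Q_h(s,a)} .
\end{aligned}\tag{6}
$$
The policy $\rho^{\mu,\lambda}$ is backward. We write $\hat F^{\mu,\lambda}=\hat F_1(s_1)$.

**Theorem 4.** *(a) For every prior $\mu$, every $\lambda>0$ and every fixed policy $\pi$,*
$$R(\pi)-\mathbb ER(\rho^{\mu,\lambda})\le\frac{I(\pi\|\mu)}\lambda+\frac\lambda{8m}. \tag{7}$$
*For $I>0$ and $\lambda=\sqrt{8mI}$, this is at most $\sqrt{I/(2m)}$ whenever $I(\pi\|\mu)\le I$.*

*(b) Let $\mathcal M$ be a finite set of priors. Put $L=\ln(4|\mathcal M|/\delta)$ and $\lambda_j=2^j\sqrt m$ for $j\ge0$. Let $\hat\rho$ be the policy $\rho^{\mu,\lambda_j}$ for the pair $(\mu,j)$ that maximizes*
$$\hat F^{\mu,\lambda_j}-\frac{L+j\ln2}{\lambda_j}-\frac{\lambda_j}{8m}. \tag{8}$$
*With probability at least $1-\delta$, for all policies $\pi$ and all $\mu\in\mathcal M$ simultaneously,*
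$$R(\pi)-R(\hat\rho)\le6\sqrt{\frac{I(\pi\|\mu)+2L}{m}}. \tag{9}$$

To pass to mutual information, draw a stage $J$ uniformly and independently of the trajectory. Let $I_\pi(S;A)$ be the mutual information between $S=(J,s_J)$ and $A=a_J$ under $\pi$.

**Corollary 5.** *Let $\mathcal M$ consist of the state-independent priors $q(a)=(k_a+1)/(H+K)$, where the $k_a$ are nonnegative integers with sum $H$. With probability at least $1-\delta$, for all policies $\pi$,*
$$R(\pi)-R(\hat\rho)\le6\sqrt{\frac{H\,I_\pi(S;A)+2K\ln(2H+2)+2\ln(4/\delta)}{m}} .$$

### 2.3 Lower Bounds and Comparison with Earlier Results

The next theorem applies to all learners, backward or not.

**Theorem 6.** *(a) For all $H\ge d\ge1$ and $n\ge2$ there is a family of processes with two states and two actions, each having an optimal policy that uses at most $d\ln2$ nats relative to the uniform prior, such that every learner has, on some member,*
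$$R^*-\mathbb ER(\rho)\ge\tfrac1{125}\min\big\{1,\sqrt{d/n}\big\}.$$

*(b) Let $H\ln K\to\infty$ and $(H\ln K)/n\to0$. Every learner has, on some finite process with $H$ stages and $K$ actions,*
$$R^*-\mathbb ER(\rho)\ge(1-o(1))\sqrt{\frac{H\ln K}{2n}} .$$

Thus the minimax error against policies that use $I\ge\ln2$ nats is of order $\min\{1,\sqrt{I/n}\}$. Every policy uses at most $H\ln K$ nats relative to the uniform prior, so part (b) shows that the constant in (5) and in Theorem 4(a) is optimal.

For comparison, consider a finite process with rewards in $[0,1]$ at every stage. Li et al. (2024) show that backward induction is $\varepsilon$-optimal from all states once $n$ is of order $H^3\ln(|\mathcal S|KH/\delta)/\varepsilon^2$. Corollary 3, after rescaling and a union bound over starting points, requires
$$n\ge1+\frac{2H^2}{\varepsilon^2}\Big(H\ln K+\ln\frac{2H|\mathcal S|}\delta\Big).$$
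For a single starting point the number of states disappears. Theorem 4 further replaces $H\ln K$ by $I$, and the remaining factor $H^2$ is only the squared range of the return.

Sparse sampling (Kearns et al., 2002) is also independent of the state space. Its analysis adds up the errors of the stages and needs $n$ at least cubic in $H$ for returns in $[0,1]$, where (5) is linear. Guo et al. (2021) obtain nearly linear bounds under a monotonicity condition or for noise with small support. For stopping on independent offers, Jin et al. (2024) obtain a bound with no dependence on $H$, which is better than (5) by a logarithm in that special case.

Seldin et al. (2011a) pointed out that batch bounds suffer from depending on the least sampled state-action pair. This is easily avoided here. In a finite process with arbitrary fixed sample counts, choose any $n\ge2$ and redirect every pair with fewer than $n$ samples to an absorbing state, with zero reward. No policy gains value, and the information used by $\pi$ does not increase if it follows the prior after absorption. Hence (7) holds with one extra term, the probability that $\pi$ itself visits such a pair.

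### 2.4 Regret Bound under Limited Feedback

Now let the learner start without data and play $T$ episodes. Suppose that $\xi_h=(\xi_h(a))_{a\in\mathcal A}$, that the effect of action $a$ depends on the noise only through $\xi_h(a)$, and that only the component of the chosen action is observed. An example is pricing with a finite stock, where the seller sees the demand at the price charged. For $H=1$ this is the multiarmed bandit. The regret against $\pi$ is $TR(\pi)$ minus the expected total return.

**Theorem 7.** *(a) For every prior $\mu$, every $I>0$ and every $T$, some learner has regret at most*
$$\tfrac32\,(KIT^2)^{1/3}+2K$$
*against all $\pi$ with $I(\pi\|\mu)\le I$, for any horizon and state space.*

*(b) For all integers $d,T\ge1$ there are a prior and a family of processes with $K=3$ such that every learner has, on some member, regret at least $\frac1{100}\min\{T,(dT^2)^{1/3}\}$ against a policy that uses $d\ln2$ nats.*

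For fixed $K\ge3$, the optimal horizon-independent regret therefore grows as $I^{1/3}T^{2/3}$.

## 3 Proof of Lemma 1 and Two Examples on its Assumptions

We use the change of measure inequality (Donsker and Varadhan, 1975) on the action set.

**Lemma 8.** *For distributions $\rho,\mu$ on $\mathcal A$ and any $\phi:\mathcal A\to\mathbb R$,*
$$\sum_a\rho(a)\phi(a)-KL(\rho\|\mu)\le\ln\sum_a\mu(a)e^{\phi(a)},$$
*with equality for $\rho\propto\mu e^{\phi}$.*

For a single stage, Lemma 8 leads to the exponential inequalities of Zhang (2006) and Catoni (2007). The new step below is (12), which lets the argument pass through an estimated transition.

**Proof of Lemma 1:** Write $k_h(s)=KL(\rho_h(\cdot|s)\|\mu_h(\cdot|s))$. For the process started in state $s$ at stage $h$, define
$$
U_h(s)=\hat{\mathbb E}^\rho\Big[\sum_{j\ge h}\big(\lambda r_j-k_j(s_j)\big)\,\Big|\,s_h=s\Big],\qquad
W_h(s)=\mathbb E^\rho\Big[\exp\Big(\frac\lambda m\sum_{j\ge h}r_j\Big)\,\Big|\,s_h=s\Big],
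$$
and let
$$Z_h(s)=e^{U_h(s)}\,W_h(s)^{-m}.$$
Then $Z_{H+1}=1$, and (1) states that $\mathbb EZ_1(s_1)\le1$. Because $\rho$ is backward, the functions $U_h,W_h,Z_h$ depend on the sample only through $D_h,\dots,D_H$.

Fix $h$ and $s$. Abbreviate $r(a,\xi)=r_h(s,a,\xi)$ and $s'(a,\xi)=f_h(s,a,\xi)$, and put
$$
u(a)=\frac1n\sum_{i=1}^n\Big[\lambda r(a,\xi_h^i)+U_{h+1}\big(s'(a,\xi_h^i)\big)\Big],\qquad
w(a)=\int e^{\lambda r(a,\xi)/m}\,W_{h+1}\big(s'(a,\xi)\big)\,d\nu_h(\xi).
$$
The Bellman equations of the two processes are
$$U_h(s)=\sum_a\rho_h(a|s)u(a)-k_h(s),\qquad W_h(s)=\sum_a\rho_h(a|s)w(a).$$
Concavity of the logarithm gives $\ln Z_h(s)\le\sum_a\rho_h(a|s)[u(a)-m\ln w(a)]-k_h(s)$. By Lemma 8,
$$Z_h(s)\le\sum_a\mu_h(a|s)\,e^{u(a)}\,w(a)^{-m}. \tag{10}$$
The right-hand side no longer involves $\rho_h$.

Condition on $D_{>h}=(D_{h+1},\dots,D_H)$. This fixes $U_{h+1}$, $W_{h+1}$ and $w(a)$, while the $\xi_h^i$ remain independent with law $\nu_h$. Suppressing the arguments $(a,\xi)$ of $r$ and $s'$, we get
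$$\mathbb E\big[e^{u(a)}\,\big|\,D_{>h}\big]=\Big(\int e^{(\lambda r+U_{h+1}(s'))/n}\,d\nu_h\Big)^{n}. \tag{11}$$
By the definition of $Z_{h+1}$, the integrand equals
$$Z_{h+1}(s')^{1/n}\,\big(e^{\lambda r/m}\,W_{h+1}(s')\big)^{m/n}.$$
The exponents $1/n$ and $m/n$ sum to one. Hölder's inequality therefore bounds (11) as
$$\mathbb E\big[e^{u(a)}\,\big|\,D_{>h}\big]\le w(a)^m\int Z_{h+1}\big(s'(a,\xi)\big)\,d\nu_h(\xi). \tag{12}$$
Combining (10) and (12),
$$\mathbb E\big[Z_h(s)\,\big|\,D_{>h}\big]\le\sum_a\mu_h(a|s)\int Z_{h+1}\big(f_h(s,a,\xi)\big)\,d\nu_h(\xi). \tag{13}$$

Neither $\mu_h$ nor $\nu_h$ depends on the sample. By Tonelli's theorem, if $\mathbb EZ_{h+1}(s')\le1$ for every $s'$, then $\mathbb EZ_h(s)\le1$ for every $s$. Induction from $h=H$ down to $h=1$ completes the proof. ∎

Inequality (13) says that $Z_h$, averaged over the state that the prior reaches at stage $h$, is a supermartingale as $h$ decreases. The proof only ever averages over states, so their number does not enter.

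### 3.1 Why the Assumptions Are Needed

**The policy must be backward.** Let $H=2$ and let $\mu$ be uniform on two actions. The first stage moves to a uniformly random element of a finite set $\mathcal S$, regardless of the action. At the second stage one action pays $1$ and the other pays $0$. Let $\rho_1=\mu_1$, and let $\rho_2$ choose the paying action exactly at the states in $D_1$. Then $\hat R(\rho)=1$ and $\hat I(\rho\|\mu)=I(\rho\|\mu)=\ln2$, but $R(\rho)\le n/|\mathcal S|$. No bound of the form (3) can hold for all policies simultaneously. Yin and Wang (2021) prove a related limitation of uniform policy evaluation.

**Each stage needs its own sample.** Take a single action, let each stage kill the agent with probability $1/H$, and pay $1$ for survival. The information is zero and $R\le1/e$. If one sample of size $n$ is reused at all stages, then $\hat R=1$ with probability at least $1-n/H$.

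## 4 Proof of Theorem 2 (The PAC-Bayesian Bound)

Let $\psi_v(\eta)=\ln(1-v+ve^\eta)$. This function is concave in $v$ and satisfies
$$kl(x\|v)=\sup_{\eta\in\mathbb R}\,[\eta x-\psi_v(\eta)],\qquad \psi_v''(\eta)\le\tfrac14,\qquad \psi_v(\eta)\le\eta v+\tfrac{\eta^2}8. \tag{14}$$

**Proof of Theorem 2:** We drop the arguments of $R$, $\hat R$ and $\hat I$. As in Maurer (2004) and Seldin et al. (2011a), we compare with a Bernoulli variable. Since $G\in[0,1]$, convexity gives $e^{\eta G}\le1-G+Ge^\eta$, so $\ln\mathbb E^\rho e^{\eta G}\le\psi_R(\eta)$. Lemma 1 with $\lambda=m\eta$ yields
$$\mathbb E\exp\big\{m[\eta\hat R-\psi_R(\eta)]-\hat I\big\}\le1\qquad\text{for all }\eta\in\mathbb R. \tag{15}$$
Jensen's inequality and concavity in $v$ give $m[\eta\,\mathbb E\hat R-\psi_{\mathbb ER}(\eta)]\le\mathbb E\hat I$. The supremum over $\eta$ is (2).

The last inequality in (14) turns (15) into
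$$\mathbb E\exp\Big\{\lambda(\hat R-R)-\hat I-\frac{\lambda^2}{8m}\Big\}\le1\qquad\text{for all }\lambda\in\mathbb R, \tag{16}$$
and (4) follows by Markov's inequality.

For (3), integrate (15) against the density $\frac12e^{-|\eta|}$. With probability at least $1-\delta$,
$$\Phi:=\frac12\int e^{-|\eta|+m[\eta\hat R-\psi_R(\eta)]}\,d\eta\le\frac{e^{\hat I}}\delta .$$
If $|\hat R-R|\le1/m$, take $x=R$. Suppose next that $x:=\hat R-1/m>R$. Then $R>0$, since otherwise $\Phi=\infty$. The function $\eta x-\psi_R(\eta)$ attains its maximum $kl(x\|R)$ at some $\eta^*>0$. By (14), its value at $\eta^*+t$ is at least $kl(x\|R)-t^2/8$. Hence
$$\Phi\ge\frac12\,e^{m\,kl(x\|R)}\int_0^\infty e^{-mt^2/8}\,dt=\sqrt{\frac{\pi}{2m}}\;e^{m\,kl(x\|R)},$$
which gives (3). The case $x:=\hat R+1/m<R$ is the same with negative $\eta$. ∎

We will also use that, for a fixed policy $\pi$,
$$\mathbb E\hat R(\pi)=R(\pi),\qquad\mathbb E\hat I(\pi\|\mu)=I(\pi\|\mu). \tag{17}$$
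Indeed, drawing the sample and then one uniformly chosen element of each $D_h$ produces independent noise variables with laws $\nu_1,\dots,\nu_H$.

**Proof of Corollary 3:** Let $\mu_h(a|s)$ be the fraction of the sequences in $\mathcal B$ extending the past actions that continue with $a$. The product of these probabilities along any allowed sequence is $1/M$. Since $\rho$ is deterministic, $\hat I(\rho\|\mu)=\ln M$.

Let $\pi^*$ be optimal for the true process. We have $\hat R(\rho)\ge\hat R(\pi^*)$, so (17) gives $\mathbb E\hat R(\rho)\ge R^*\ge\mathbb ER(\rho)$. The function $kl(x\|v)$ increases in $x$ for $x\ge v$. Thus (2) gives the first part of (5), and Pinsker's inequality gives the second.

For the last claim, apply (4) with confidence parameter $\delta/2$ and the best $\lambda$. Then apply (16) with the best negative $\lambda$ and with $\pi^*$ as both policy and prior. With probability at least $1-\delta$,
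$$\hat R(\rho)-R(\rho)\le\sqrt{\frac{\ln(2M/\delta)}{2m}}\qquad\text{and}\qquad R^*-\hat R(\pi^*)\le\sqrt{\frac{\ln(2/\delta)}{2m}} .$$
Add the two inequalities and use $\hat R(\rho)\ge\hat R(\pi^*)$. ∎

## 5 Proof of Theorem 4 (Regularization by Information)

Let $F_h$ be defined by (6) with $\nu_h$ in place of the empirical average, and let $F^{\mu,\lambda}=F_1(s_1)$. Lemma 8 and backward induction give
$$
\hat F^{\mu,\lambda}=\max_\pi\Big[\hat R(\pi)-\frac{\hat I(\pi\|\mu)}\lambda\Big],\qquad
F^{\mu,\lambda}=\max_\pi\Big[R(\pi)-\frac{I(\pi\|\mu)}\lambda\Big], \tag{18}
$$
and the first maximum is attained by $\rho^{\mu,\lambda}$. Part (b) needs the following lemma, proved in Section 5.1.

**Lemma 9.** *If $0<\lambda\le m/4$, then with probability at least $1-\delta$,*
$$\hat F^{\mu,\lambda}\ge F^{\mu,\lambda}-\frac{17\lambda}{4m}-\frac{\ln(1/\delta)}\lambda .$$

**Proof of Theorem 4:** (a) Jensen's inequality applied to (16) gives
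$$\mathbb ER(\rho^{\mu,\lambda})\ge\mathbb E\hat F^{\mu,\lambda}-\frac\lambda{8m}.$$
By (17) and (18), $\mathbb E\hat F^{\mu,\lambda}\ge R(\pi)-I(\pi\|\mu)/\lambda$. This proves (7).

(b) For each pair $(\mu,j)$, apply (4) to $\rho^{\mu,\lambda_j}$, and apply Lemma 9 if $\lambda_j\le m/4$. Use the confidence parameter $e^{-L}2^{-j}$ in both. The failure probabilities sum to at most $4|\mathcal M|e^{-L}=\delta$.

Suppose that none of these bounds fails. By (4), $R(\hat\rho)$ is at least the score (8) of the selected pair, and hence at least the score of every pair. Lemma 9 and (18) then give, for all $\pi$, $\mu$ and $j$,
$$R(\pi)-R(\hat\rho)\le\frac{I(\pi\|\mu)+2L+2j\ln2}{\lambda_j}+\frac{5\lambda_j}m. \tag{19}$$
When $\lambda_j>m/4$, this holds because the last term exceeds $1$.

Let $x=\sqrt{I(\pi\|\mu)+2L}$, which we may assume finite. Since $L\ge\ln4$, we have $x>3/2$, so some $j\ge0$ has $y:=2^j/x\in[1/3,2/3]$. On this interval $1/y+5y\le5$, and always $2j/2^j\le1$. The right-hand side of (19) is therefore at most $(5x+\ln2)/\sqrt m\le6x/\sqrt m$. ∎

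**Proof of Corollary 5:** We discretize the action marginal, in the spirit of the prior of Seldin et al. (2011b). Let $\bar\pi$ be the law of $A$. For a state-independent prior $q$,
$$I(\pi\|q)=H\big[I_\pi(S;A)+KL(\bar\pi\|q)\big].$$
Choose integers $k_a\ge\lfloor H\bar\pi(a)\rfloor$ with sum $H$. Then $q(a)\ge H\bar\pi(a)/(H+K)$, so $H\,KL(\bar\pi\|q)\le H\ln(1+K/H)\le K$. Also $|\mathcal M|\le(H+1)^{K-1}$. Substitute into (9) and use $K+2(K-1)\ln(H+1)\le2K\ln(2H+2)$. ∎

### 5.1 Proof of the Technical Lemma for Section 5

**Proof of Lemma 9:** Let $\pi$ be the policy given by the recursion (6) for the true process. Put
$$b_h=\tfrac1\lambda KL\big(\pi_h(\cdot|s_h)\|\mu_h(\cdot|s_h)\big),\qquad B_h=\sum_{j\ge h}b_j .$$
The recursion shows that $F_h\ge0$, and $F_h(s)=\mathbb E^\pi[\sum_{j\ge h}r_j-B_h\mid s_h=s]$. Hence $\mathbb E^\pi[B_h\mid s_h]\le1$. In particular $0\le b_h\le1$.

We bound the moments of $B_1$ by the classical energy inequality (Garsia, 1973). For $k\ge1$,
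$$B_h^k=\sum_{j\ge h}\big(B_j^k-B_{j+1}^k\big)\le k\sum_{j\ge h}b_jB_j^{k-1}.$$
Since $b_j$ is a function of $s_j$, the Markov property and induction on $k$ give $\mathbb E^\pi[B_h^k\mid s_h]\le k!$. So for $0<t<1$,
$$\ln\mathbb E^\pi e^{tB_1}\le t\,\mathbb E^\pi B_1+\frac{t^2}{1-t}.$$

Let $\eta=\lambda/m\le1/4$. Using this bound with $t=2\eta$, the bound $\ln\mathbb E^\pi e^{-2\eta G}\le-2\eta R(\pi)+\eta^2/2$ from (14), and the Cauchy–Schwarz inequality, we obtain
$$\ln\mathbb E^\pi e^{\eta(B_1-G)}\le-\eta F^{\mu,\lambda}+\tfrac{17}4\eta^2 .$$

Now apply Lemma 1 to the rewards $b_h-r_h$, with $\pi$ as both policy and prior. This prior depends on the true process but not on the sample. The information term vanishes, and $\hat{\mathbb E}^\pi[B_1-G]\ge-\hat F^{\mu,\lambda}$ by (18). Therefore
$$\mathbb E\exp\Big\{\lambda\big(F^{\mu,\lambda}-\hat F^{\mu,\lambda}\big)-\frac{17\lambda^2}{4m}\Big\}\le1,$$
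and Markov's inequality completes the proof. ∎

## 6 Proofs of Theorems 6 and 7 (Lower Bounds and Regret)

Two of the lower bounds use a survival chain, of the kind used by Azar et al. (2013), together with Assouad's method.

The chain has $d$ stages and two states, alive and dead. Let $p=1/(4d)$, $\gamma\in(0,1]$ and $\theta\in\{0,1\}^d$. At stage $j$ each action $a$ has an independent noise bit $\xi_j(a)$. Its mean is $p$ if $a=\theta_j$ and $(1+\gamma)p$ for every other action. The agent dies if the bit of its chosen action is $1$. The best survival probability is $(1-p)^d$. The following lemma is proved in Section 6.1.

**Lemma 10.** *Let the environments be indexed by a binary vector that includes $\theta$, where $\theta_j$ affects only the laws of $\xi_j(0)$ and $\xi_j(1)$. A learner runs through the chain with fresh noise. Suppose that, in every environment and for every $j$, it has previously observed at most $N$ draws of these two bits in expectation. If $\gamma=\min\{1,\sqrt{d/(3N)}\}$, then its survival probability, averaged over the environments, is at most $(1-p)^d-\gamma/50$.*

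**Proof of Theorem 6:** (a) Use the chain with two actions, pay $1$ for survival, and append $H-d$ stages in which nothing happens. The policy that plays $\theta$ and then follows the prior is optimal and uses $d\ln2$ nats. Lemma 10 with $N=2n$ gives the claim, since $50\sqrt6<125$.

(b) Let $M=K^H$ and let the state be the sequence of past actions. The only reward is paid at the last stage and is an independent bit for each of the $M$ action sequences. Under $P_\theta$ the bit of sequence $\theta$ has mean $\frac12+\varepsilon$ and the others are fair. Fix $c\in(0,1)$ and take $\varepsilon=c\sqrt{\ln M/(2n)}$.

Let $\hat\theta$ be the sequence played by the learner's policy. The expected loss is $\varepsilon P_\theta(\hat\theta\ne\theta)$. Let $\ell_\theta$ be the likelihood ratio of the sample with respect to the law $P_0$ under which all bits are fair. Then
$$P_\theta(\hat\theta=\theta)\le M^cP_0(\hat\theta=\theta)+P_\theta(\ln\ell_\theta>c\ln M).$$
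The first term averages over $\theta$ to $M^{c-1}\to0$. Under $P_\theta$, the variable $\ln\ell_\theta$ has mean $n\,kl(\frac12+\varepsilon\|\frac12)=(c^2+o(1))\ln M$ and variance $O(n\varepsilon^2)=O(\ln M)$. So the second term tends to zero by Chebyshev's inequality. The average loss is $(1-o(1))\varepsilon$, and $c$ can be arbitrarily close to $1$. ∎

**Proof of Theorem 7:** (a) For each action $a$, spend $n$ episodes playing $a$ at all stages. For each stage this yields $n$ draws from the product of the marginals of $\nu_h$. That product defines the same process as $\nu_h$, because each action uses one component. In the remaining episodes play $\rho^{\mu,\lambda}$ with $\lambda=\sqrt{8mI}$. By Theorem 4(a), the regret is at most
$$K(m+1)+T\sqrt{I/(2m)} .$$
This also holds if the game ends during exploration. The choice $m=\lceil\frac12I^{1/3}(T/K)^{2/3}\rceil$ gives the claim.

(b) We make observations costly, as in the lower bounds of Alon et al. (2015). Let $B=\frac1{100}\min\{T,(dT^2)^{1/3}\}$, $C=\lceil T/B\rceil$ and $\gamma=\min\{1,\sqrt{d/(9B)}\}$. The actions are $0$, $1$ and "wait".

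After an initial stage come $C$ consecutive copies of the chain, each with its own parameter. The noise of the initial stage selects one copy uniformly at random, and only this copy can kill the agent. The agent receives $\frac12$ for surviving, and a further $\frac12$ if it waited at every stage of the other copies. The prior waits outside the selected copy and is uniform on $\{0,1\}$ inside it. An optimal policy uses $d\ln2$ nats.

The regret of an episode is half the shortfall in survival probability plus half the probability of acting in an unselected copy. Both terms are nonnegative.

Suppose that the regret is less than $B$ in every environment. Then the learner acts in unselected copies during fewer than $2B$ episodes in expectation. Each copy is selected $T/C\le B$ times in expectation. So the two informative bits of any stage are observed at most $3B$ times in expectation.

The selection in each episode is independent of the past. We may therefore condition on it and apply Lemma 10 with $N=3B$ to every episode. The average regret is at least
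$$\frac{T\gamma}{100}\ge\min\Big\{\frac T{100},\ \frac{(dT^2)^{1/3}}{30}\Big\}\ge B,$$
which is a contradiction. ∎

### 6.1 Proof of the Technical Lemma for Section 6

**Proof of Lemma 10:** Let $\alpha_j$ be the probability of reaching stage $j$ alive. Let $e_j$ be the probability of reaching it alive and choosing an action other than $\theta_j$. Then $\alpha_{j+1}=(1-p)\alpha_j-\gamma pe_j$, so
$$(1-p)^d-\alpha_{d+1}=\gamma p\sum_{j=1}^d(1-p)^{d-j}e_j\ge\frac34\gamma p\sum_{j=1}^de_j. \tag{20}$$
Moreover $\alpha_j\ge1-2pd=\frac12$.

Consider two environments that differ only in $\theta_j$. Each observed draw of $\xi_j(0)$ or $\xi_j(1)$ contributes a divergence of at most
$$\frac{(\gamma p)^2}{p(1-p)}\le\frac{\gamma^2}{3d},$$
and other observations contribute nothing. By the chain rule, the two laws of the history up to and including the action at stage $j$ have divergence at most $N\gamma^2/(3d)\le1/9$. By Pinsker's inequality, their total variation distance is at most $1/4$.

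Every action is wrong in at least one of the two environments. The two values of $e_j$ therefore sum to at least $\frac12-\frac14$, and the average of $e_j$ over all environments is at least $\frac18$. The average of (20) is then at least $3\gamma/128\ge\gamma/50$. ∎

## 7 Discussion

For policies computed backwards in time, the information used along a trajectory plays the role that the divergence from the prior plays in supervised learning. It gives a computable bound on the true value, and maximizing that bound leads to the regularized Bellman recursion. The resulting error $\sqrt{I/n}$ is optimal. The horizon affects the sample size per stage only because a longer trajectory can carry more information.

The conjecture of Tishby and Polani is informal, and we have proved it in a specific setting: a finite horizon, a separate sample for each stage, and a penalty on the information in the actions. Section 3.1 shows that the bound fails if samples are reused across stages or if all policies are admitted at once. Our results concern data and not computation. On an infinite state space, evaluating (6) at one state may require a tree with $(Kn)^H$ leaves.

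Two questions remain. Our lower bounds start at one bit, and we have not determined the optimal rate for smaller amounts of information. Also, Theorem 7 assumes that the noise revealed by an action is informative at all states of its stage. When only the visited state is learned about, the regret must depend on the number of states even for contextual bandits. Extending Lemma 1 to that case would require handling sample sizes that depend on the data of earlier stages.
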